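# Straps without bounded influence: Sign bootstrap confidence bands under arbitrary symmetric errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask for which loss functions the bootstrap that attaches random signs to absolute residuals gives valid uniform confidence bands when the errors are only known to be symmetric. Among non-constant even convex losses, the answer is least squares alone. For least squares in a linear model with small weighted leverages, the band of nominal level $1-\alpha$ has coverage at least $1-2\alpha-o(1)$, whatever the magnitudes of the errors. The factor two is sharp. For every other such loss, coverage can tend to zero even in the location model. For an additive model with a regular random design and $d$ spline components on $K\le n^{1/3}$ cells each, the least squares guarantee has its threshold at $dK^2\approx n$, up to logarithms. Under independence, undersmoothing and a tail condition that admits Cauchy errors, the coverage tends to $1-\alpha$.

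*AMS subject classifications:* 62G08, 62G09, 62G15

*Keywords:* Wild bootstrap, Coupling, Confidence bands, Additive model, Heavy tails, Leverage

## 1. Introduction

A uniform confidence band needs the distribution of a supremum, and this is usually obtained by resampling. For additive models, Härdle, Ritov and Wang [9] propose to multiply the absolute residuals of an $M$-estimate by random signs. They couple this sample with an unobservable ideal sample that has the same signs. For symmetric errors, the ideal sample keeps the true absolute errors, so the ideal band is valid conditionally on them, whatever they are. The authors look for the properties of the loss that make the coupling work. Their conditions are a bounded influence function, which excludes least squares, and a regular error density.

The ideal band needs neither condition. This suggests a question: *for which losses does the feasible band inherit the validity of the ideal band for all error magnitudes?*

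Earlier results on the sign bootstrap are of several kinds. It is exact when a null hypothesis specifies the whole regression function, see [5]. Its conditional validity under infinite variance, for a fixed number of parameters, goes back to [13,14], see also [3]. Wild bootstrap bands under moment conditions are given in [15]. For the maximum of $M$ sample means of symmetric vectors, [4] obtains coverage error of order $\{\log^3(Mn)/n\}^{1/2}$ under light tails and variance bounds, while [10] treats heavy tails under conditions on their decay. For a mean vector, [1] adds a remainder to the bootstrap quantile, [7] inflates it, and [21] studies the sign-flip quantile with and without inflation. On the negative side, [17] shows that studentized bootstrap tests can have size one under unrestricted heteroskedasticity.

The usual proof for an uncorrected band bounds the coupling error and then applies an anti-concentration inequality. With arbitrary magnitudes no such inequality holds, since the supremum may even be constant. We instead show that the coupling error is nearly symmetric at the point where the ideal process attains its maximum. This gives a finite sample bound in which the error distribution does not appear. To our knowledge, it is the first such bound for the uncorrected sign bootstrap band in regression.

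In summary, the worst case coverage over designs with small weighted leverages is asymptotically $1-2\alpha$ for least squares, and zero for every other non-constant even convex loss. For regular random designs we also determine, up to logarithms, how many additive spline components the guarantee allows.

Section 2 describes the models and the bands, Section 3 states the results, and Section 4 concludes. Proofs are in the Appendix.

## 2. Models and sign bootstrap bands

Products and absolute values of vectors are taken coordinatewise. The vector $Z$ is uniform on $\{-1,1\}^n$ and independent of the data, and $P^*$ is probability over $Z$. The upper $\alpha$-quantile of a variable $U$ is $\min\{t:P(U>t)\le\alpha\}$. The constants $c,C>0$ may change from line to line.

### 2.1. Linear case

Let $Y=m+\varepsilon$, where $m$ lies in a known subspace $V\subset\mathbb R^n$ with orthogonal projection $\Pi$. The targets are $\ell_k^\top m$ for given nonzero $\ell_1,\dots,\ell_M\in V$. Put
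$$N(y)=\max_{k\le M}|\ell_k^\top y|.$$
For a loss $\rho$, let $\hat m$ minimize $\sum_i\rho(Y_i-u_i)$ over $u\in V$, and let $\hat\varepsilon=Y-\hat m$. The bootstrap sample and its ideal couple are
$$Y^*=\hat m+Z|\hat\varepsilon|,\qquad Y^\#=m+Z|\varepsilon|. \tag{1}$$
Denote their fits by $\hat m^*$ and $\hat m^\#$, and set
$$T=N(\hat m-m),\qquad T^*=N(\hat m^*-\hat m),\qquad T^\#=N(\hat m^\#-m).$$
Let $q_\alpha$ and $t_\alpha$ be the upper $\alpha$-quantiles of $T^*$ and $T^\#$ under $P^*$. The bootstrap band is $\ell_k^\top\hat m\pm q_\alpha$, and it fails when $T>q_\alpha$. The ideal band uses $t_\alpha$.

The design will enter through
$$\delta^2=\max_{k,i}\ \sup_{u\in V,\ \ell_ku\ne0}\frac{\ell_{ki}^2u_i^2}{\|\ell_ku\|_2^2},\qquad \Delta=\delta^2\log(2M). \tag{2}$$
Thus $\delta^2$ is the largest leverage in the $M$ weighted regressions with weights $\ell_{ki}^2$.

### 2.2. Additive models

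Consider
$$Y_i=m_0+\sum_{j=1}^dm_j(X_{ij})+\varepsilon_i,\qquad X_i\in[0,1]^d,\qquad\int_0^1m_j=0. \tag{3}$$
Let $S$ be the space of linear splines with knots $0,1/K,\dots,1$. Let $\mathcal G$ consist of the functions $g=g_0+\sum_jg_j(x_j)$ with $g_j\in S$ and $\int g_j=0$. Its dimension is $p=dK+1$. We fit over $\mathcal G$ and resample as in (1). For a nonempty set $J$ of components, put
$$T=\max_{j\in J}\|\hat m_j-m_j\|_\infty,\qquad T^*=\max_{j\in J}\|\hat m_j^*-\hat m_j\|_\infty .$$
The bands are $\hat m_j\pm q_\alpha$, $j\in J$. A linear spline attains its supremum at a knot, so for $m\in\mathcal G$ this is a case of Section 2.1, with $M=|J|(K+1)$.

### 2.3. Why does the coupling lose a factor of two?

Here is the idea for least squares. Write $\varepsilon=\sigma v$ with signs $\sigma$ and magnitudes $v$, and put $u=\Pi\varepsilon$. The bootstrap process has the law of
$$\ell_k^\top(Zv)-\ell_k^\top(Z\sigma u),\qquad k\le M .$$
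The first term is the ideal process. The second need not be negligible, but its coefficients carry the data signs $\sigma$, which the first term does not involve. We show that, for most $\sigma$, it points outward at the ideal maximizer about half of the time. Half of the ideal exceedances therefore survive in the bootstrap.

This last step is the classical symmetrization argument, see [12]. A similar loss of two occurs, for other reasons, in the jackknife+ of [2]. The difficulty here is that $u$ depends on $\sigma$ and the maximizer depends on $Z$.

## 3. Main results

We use the following conditions, in which $d$ and $K$ may depend on $n$.

**Assumptions**

**A.1** Given the design, $z\varepsilon$ has the same law as $\varepsilon$ for every $z\in\{-1,1\}^n$.

**A.2** The $X_i$ are i.i.d. with a density on $[0,1]^d$ that lies between two positive constants not depending on $n$ or $d$.

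**A.3** $K/\log^2n\to\infty$, $K^3\le n$ and $dK\log^2n/n\to0$.

**A.4** For some $a\in(0,2]$, all $i$ and all $t\ge1$,
$$ct^{-a}\le E\{\min(\varepsilon_i^2/t^2,1)\mid X_1,\dots,X_n\}\le Ct^{-a}.$$

A.1 holds for independent symmetric errors, and it also allows any dependence among the magnitudes. A.2 and A.3 concern the additive model. A.4 is used only in Theorem 3.4(b). For a fixed error law, it holds with $a=2$ if the variance is positive and finite, and with $a<2$ if $P(|\varepsilon_i|>t)\asymp t^{-a}$. Throughout, $\alpha\in(0,1/2)$ is fixed.

**Theorem 3.1.** *Consider least squares in the model of Section 2.1, under A.1.*

*(a) If $\Delta\le1/2$, then with a universal constant $C$,*
$$P(T>q_\alpha\mid|\varepsilon|)\le2\alpha+C\{\Delta\log(1/\Delta)\}^{1/4}. \tag{4}$$

*(b) There is a sequence of such models, with independent errors and $\Delta\to0$, along which $P(T>q_\alpha)\to2\alpha$.*

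In the location model, $V$ consists of the constant vectors, the target is the location, and $\Delta=(\log2)/n$. Even there, (4) has no counterpart for any other convex loss.

**Theorem 3.2.** *Let $\rho:\mathbb R\to\mathbb R$ be even and convex, and not of the form $c_0+c_1x^2$. In the location model there are $\kappa>1$ and independent symmetric errors, with laws depending on $n$, such that*
$$P(T\le\kappa q_\alpha)\to0$$
*for any choice of minimizers. If the influence function is bounded, such errors exist for every $\kappa>1$.*

We turn to the additive model.

**Theorem 3.3.** *Consider least squares in (3) with $m\in\mathcal G$, under A.2 and A.3.*

*(a) Let $dK^2\log^2n/n\to0$. Uniformly over all error laws satisfying A.1,*
$$P(T>q_\alpha)\le2\alpha+o(1), \tag{5}$$
*and, for every fixed $\kappa>1$,*
$$P\big(t_{\alpha+1/n}/\kappa\le q_\alpha\le\kappa\,t_{\alpha-1/n}\big)\to1. \tag{6}$$
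*In particular, $P(T>\kappa q_\alpha)\le\alpha+o(1)$.*

*(b) Let $dK^2/(n\log^2n)\to\infty$. Then there are independent symmetric errors for which $P(T>q_\alpha)\to1$.*

For components that are not splines, define
$$b_n=\sum_{j=1}^d\min\Big\{\|m_j-s\|_\infty:s\in S,\ \int s=0\Big\}.$$
If the $m_j''$ are uniformly bounded, then $b_n\le CdK^{-2}$.

**Theorem 3.4.** *Consider least squares in (3) under A.1–A.3, with $dK^2\log^2n/n\to0$ and $b_n=o(\sqrt{K/n}/\log n)$. Suppose that, given the design, the errors are independent and $E\min(\varepsilon_i^2,1)\ge c$.*

*(a) We have $\limsup P(T>q_\alpha)\le2\alpha$.*

*(b) If A.4 holds and $(K+d)K^{2/a}(\log n)^{2+4/a}/n\to0$, then $P(T>q_\alpha)\to\alpha$.*

**Remark 1.** With $K\asymp n^{1/5}$, the threshold in Theorem 3.3 is $d\approx n^{3/5}$, although there are fewer parameters than observations up to $d\approx n^{4/5}$. With fixed $d$, bounded second derivatives and $K\asymp n^{1/5}\log n$, Theorem 3.4(b) applies to every tail index $a>1/2$.

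**Remark 2.** These results concern coverage. By (6), the least squares band is about as wide as its ideal couple, and under very heavy tails both are wide. Bounded influence remains the way to obtain narrow bands. Theorem 3.2 shows that it needs further assumptions on the errors. Its examples violate the density condition of [9] and do not contradict that paper.

**Remark 3.** Rescaling the $\ell_k$ leaves $\delta$ unchanged. Hence (4) and (5) also hold for bands whose relative width is determined by the design, and is piecewise linear in the additive case. Weights estimated from the residuals are not covered.

## 4. Conclusion

Among non-constant even convex losses, least squares is the only one whose sign bootstrap keeps a positive coverage guarantee under symmetry alone. The uncorrected band may lose a factor of two in its error probability. In the setting of Theorem 3.3(a), any fixed inflation removes this loss.

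We have proved sharpness of the factor two over linear models, but not within the random spline design. It also remains open whether leverage-adjusted residuals move the threshold in Theorem 3.3.

## Appendix. Proofs

### A.1. Proof of Theorem 3.1

We use three classical facts about a uniform sign vector $Z$.

* Berry–Esseen: for a unit vector $b$, the distribution function of $b^\top Z$ is within $\max_i|b_i|$ of the standard normal one.
* Kahane–Khintchine [12]: $(E\|AZ\|_2^r)^{1/r}\le C\sqrt r\,(E\|AZ\|_2^2)^{1/2}$ for every matrix $A$ and $r\ge2$.
* Talagrand [19]: if $h$ is convex and $L$-Lipschitz, then $P\{|h(Z)-Eh(Z)|>t\}\le Ce^{-ct^2/L^2}$.

**Lemma A.1.** *Let $a_1,\dots,a_M\in\mathbb R^n$. Let $W_1,\dots,W_M$ be nonzero subspaces whose orthogonal projections $Q_k$ have diagonal entries at most $\delta^2$, and let $c_k:\{-1,1\}^n\to W_k$ be arbitrary maps. Denote by $t_\beta$ and $q_\alpha(\sigma)$ the upper quantiles, over $Z$, of*
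$$\max_k|a_k^\top Z|\quad\text{and}\quad\max_k|\{a_k+\sigma c_k(\sigma)\}^\top Z|.$$
*Suppose $\Delta=\delta^2\log(2M)\le1/2$, and put $\eta=\{\Delta\log(1/\Delta)\}^{1/4}$. There is a universal $C_0$ such that, for uniform $\sigma$,*
$$P\{q_\alpha(\sigma)<t_\beta\}\le\Delta\qquad\text{whenever }2\alpha+2C_0\eta\le\beta<1. \tag{A.1}$$

**Proof.** Adjoin the pairs $(-a_k,-c_k)$, so that $k$ takes $2M$ values and the absolute values can be dropped. Write $c_k(\sigma)=\lambda_k(\sigma)e_k(\sigma)$, where $\lambda_k\ge0$ and $e_k$ is a unit vector of $W_k$. Then $b_k(\sigma)=\sigma e_k(\sigma)$ is a unit vector with entries at most $\delta$ in absolute value.

Suppose that $\mathcal B=\{\sigma:q_\alpha(\sigma)<t_\beta\}$ has probability greater than $\Delta$. Define
$$\phi(y)=\frac{y_+-(y-\eta)_+}{\eta},\qquad R_k(z)=E_\sigma\big[\phi\{b_k(\sigma)^\top z\}\mid\mathcal B\big].$$
Note that $\mathbf 1(y\ge\eta)\le\phi(y)\le\mathbf 1(y\ge0)$. By Berry–Esseen,
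$$E_ZR_k(Z)\ge1/2-\eta-\delta. \tag{A.2}$$

For $y\in\mathbb R^n$ we have $|b_k(\sigma)^\top y|\le\|Q_k(\sigma y)\|_2$, and
$$E_\sigma\|Q_k(\sigma y)\|_2^2=\sum_i(Q_k)_{ii}y_i^2\le\delta^2\|y\|_2^2.$$
Apply Hölder's inequality and Kahane–Khintchine with $r=2+\log(1/\Delta)$:
$$E_\sigma\{|b_k(\sigma)^\top y|\mid\mathcal B\}\le C\Delta^{-1/r}\sqrt r\,\delta\|y\|_2\le C\delta\sqrt{\log(1/\Delta)}\,\|y\|_2 .$$
Hence $R_k$ is a difference of two convex functions, each with Lipschitz constant at most $C\delta\sqrt{\log(1/\Delta)}/\eta$. Talagrand's inequality and a union bound give
$$E_Z\max_k|R_k(Z)-E_ZR_k(Z)|\le C\sqrt{\Delta\log(1/\Delta)}/\eta=C\eta. \tag{A.3}$$

Let $k(z)$ maximize $a_k^\top z$, and let $\mathcal C=\{z:a_{k(z)}^\top z\ge t_\beta\}$. The maximum takes finitely many values, so $P(Z\in\mathcal C)>\beta$. If $z\in\mathcal C$ and $b_{k(z)}(\sigma)^\top z\ge0$, then the perturbed maximum is at least $t_\beta$. For $\sigma\in\mathcal B$, the perturbed maximum reaches $t_\beta$ with probability at most $\alpha$. Averaging over $\mathcal B$ and using (A.2), (A.3) and $\delta\le C\eta$, we obtain
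$$\alpha\ge E_Z\{\mathbf 1_{\mathcal C}(Z)R_{k(Z)}(Z)\}\ge P(Z\in\mathcal C)/2-C_0\eta>\beta/2-C_0\eta .$$
This contradicts the choice of $\beta$. ∎

*Part (a).* Condition on $v=|\varepsilon|$. By A.1 we may take $\varepsilon=\sigma v$ with $\sigma$ uniform. Put $u=\Pi\varepsilon$. Given the data, $Z|\hat\varepsilon|$ has the law of $Z\sigma\hat\varepsilon=Z(v-\sigma u)$. Apply the lemma with
$$a_k=\ell_kv,\qquad c_k=-\ell_ku,\qquad W_k=\ell_kV.$$
The largest diagonal entry of the $Q_k$ is the $\delta^2$ of (2). Since $T=\max_k|a_k^\top\sigma|$, we get
$$P(T>q_\alpha\mid v)\le P(T>t_\beta\mid v)+\Delta\le\beta+\Delta$$
for $\beta=2\alpha+2C_0\eta<1$. As $\Delta\le C\eta$, this proves (4). If $2\alpha+2C_0\eta\ge1$, there is nothing to prove.

*Part (b).* Fix positive integers $r,M$ with $M2^{-r}<\alpha$. As $M<2^{r-1}$, there are $M$ vectors in $\{-1,1\}^r$ that are distinct up to sign. For $n$ a large multiple of $2^M$, extend them to $x_1,\dots,x_M\in\{-1,1\}^n$ so that all $2^M$ row patterns occur equally often. Take $V=\operatorname{span}(\mathbf 1,x_1,\dots,x_M)$ and $\ell_k=x_k/n$. The spanning vectors are orthogonal, so $\delta^2=(M+1)/n$.

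Let the first $r$ errors be independent uniform signs, and let the others vanish. With probability $2M2^{-r}$, these signs agree with the first $r$ entries of some $\pm x_k$. On this event $nT=r$ and $u\ne0$, while $\max_i|u_i|$ and $\|u\|_2^2=\varepsilon^\top u$ are $O(1/n)$. Therefore
$$\sum_{i\le r}|\hat\varepsilon_i|=r-\|u\|_2^2<r .$$

Split $x_k^\top(Z|\hat\varepsilon|)=A_k+B_k$ into the sums over $i\le r$ and $i>r$. The variable $B_k$ is symmetric, independent of $Z_1,\dots,Z_r$, and has variance $O(1/n)$. Always $|A_k|<r$. Moreover, $|A_k|\le r-2+o(1)$ unless $Z$ agrees with $\pm x_k$ in its first $r$ entries, which has probability $2^{1-r}$. In that case, $|A_k+B_k|\ge r$ requires $A_kB_k>0$ or $|B_k|\ge r$. Thus
$$P^*(nT^*\ge r)\le M2^{-r}+o(1)<\alpha,$$
and so $q_\alpha<T$. The failure probability is at least $2M2^{-r}$ for large $n$. Let $M2^{-r}\uparrow\alpha$ along a diagonal sequence, and use (a) for the upper bound. ∎

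### A.2. Proof of Theorem 3.2

Take the true location to be zero and call its estimate $\hat\theta$. Let $\psi$ be the average of the one-sided derivatives of $\rho$. It is odd and nondecreasing. Put $\Psi(t)=\sum_i\psi(t-\varepsilon_i)$, and define $\Psi^*$ in the same way from the $Z_i|\hat\varepsilon_i|$. If $\Psi(t)>0$, all minimizers are at most $t$. If $\Psi(t)<0$, all are at least $t$.

*Bounded $\psi$.* Normalize so that $\sup\psi=1$, and choose $c_n>0$ with $\psi(c_n)>1-1/n$. Let $\varepsilon_i=\pm v$ with $v=(2\kappa+2)c_n$. With probability tending to one, the numbers $n_\pm$ of positive and negative errors differ. Say $n_+>n_-$. Then $n_+\psi(c_n)>n_-$, so
$$\Psi(v-c_n)<0<\Psi(v+c_n).$$
Hence $|\hat\theta-v|\le c_n$, and $n_+$ residuals lie in $[-c_n,c_n]$. It follows that $\Psi^*(-2c_n)<0<\Psi^*(2c_n)$ for every $Z$. Thus $q_\alpha\le2c_n$, while $T\ge(2\kappa+1)c_n$.

*Unbounded $\psi$.* For $v>0$, let $G(t)=\{\psi(t+v)+\psi(t-v)\}/2$, which is odd and nondecreasing. We claim that there are $v,\theta>0$ such that $G$ is continuous at $0$ and $\theta$, and
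$$G(2\theta)>2G(\theta).$$
Otherwise, for almost all $v,\theta>0$,
$$\psi(v+2\theta)-\psi(v-2\theta)\le2\{\psi(v+\theta)-\psi(v-\theta)\}.$$
Both sides are even in $v$. Every mollification $\chi$ of $\psi$ therefore satisfies this inequality for all $v\in\mathbb R$ and $\theta>0$. Expanding to third order in $\theta$ gives $\chi'''\le0$. So $\chi'$ is nonnegative and concave on $\mathbb R$, hence constant. Then $\psi$ is linear, which is excluded. The claim follows.

Choose $y\in(G(\theta),G(2\theta)/2)$ outside the countable set of values that $G$ takes on an interval. There is $\theta_0>\theta$ with $G<y$ to its left and $G>y$ to its right. Fix $h>0$ so small that
$$3h<\theta_0,\qquad 2\theta_0-3h\ge2\theta,\qquad G(2\theta)-G(3h)>2y .$$
Choose $w_n$ with $ny\in\partial\rho(w_n)$, so that $w_n\to\infty$. Let $|\varepsilon_1|=w_n+\theta_0$ and $|\varepsilon_i|=v$ for $i\ge2$, with independent uniform signs.

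By symmetry, assume $\varepsilon_1>0$. For fixed $t$,
$$\Psi(t)=nG(t)-\psi(w_n+\theta_0-t)+o_p(n).$$
Evaluating at $\theta_0\pm h$ shows that $|\hat\theta-\theta_0|\le h$ with probability tending to one.

Put $t_1=\theta_0-2h$. The bootstrap errors with $i\ge2$ fall into the four groups $\pm v\pm\hat\theta$, with proportions tending to $1/4$. Their contribution to $\Psi^*(t_1)/n$ is
$$\tfrac12\{G(t_1+\hat\theta)+G(t_1-\hat\theta)\}+o_p(1)\ge\tfrac12\{G(2\theta)-G(3h)\}+o_p(1).$$
The constant on the right exceeds $y$. The first observation contributes at least $-y$, because $|\hat\varepsilon_1|-t_1\le w_n+3h-\theta_0<w_n$. Hence $P^*\{\Psi^*(t_1)>0\}\to1$ in probability, and by symmetry the same holds for $\Psi^*(-t_1)<0$.

With probability tending to one, then, $q_\alpha\le\theta_0-2h$ and $T\ge\theta_0-h$. Any $\kappa$ with $1<\kappa<(\theta_0-h)/(\theta_0-2h)$ will do. ∎

### A.3. The additive design

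Assume A.2 and A.3. Unmarked norms and inner products of functions are those of $L_2$ under Lebesgue measure, and $\|\cdot\|_1$ is the corresponding $L_1$ norm. The subscripts $\mu$ and $n$ refer to the design law and the empirical law. "With high probability" means with probability $1-O(n^{-A})$ for any prescribed $A$, on which constants may depend. This permits all union bounds below.

For $g\in\mathcal G$,
$$\|g\|^2=g_0^2+\sum_j\|g_j\|^2,\qquad\|g_j\|_\infty\le C\sqrt K\|g_j\|,\qquad\|g\|_\infty\le C\sqrt p\,\|g\|.$$
Testing on a centered hat function shows that the functional $g\mapsto g_j(x)$ has norm of exact order $\sqrt K$, for every $x\in[0,1]$.

We use the following consequence of the matrix Chernoff inequality [20]. Suppose that $\|g\|_\infty^2\le L\|g\|_\mu^2$ on a linear space, and $L\log n/n\to0$. Then, with high probability, all $g,h$ in the space satisfy
$$|\langle g,h\rangle_n-\langle g,h\rangle_\mu|\le C\sqrt{L\log n/n}\,\|g\|_\mu\|h\|_\mu . \tag{A.4}$$
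This applies to $\mathcal G$ with $L=Cp$, also when one observation is omitted. In particular, the least squares fit is unique and $\Pi_{ii}\asymp p/n$ for all $i$.

Fix a component $j$ and a knot $x$. Write $g=\bar g+\tilde g$ with $\bar g=g_0+g_j$. Define $f,F\in\mathcal G$ by
$$\langle f,g\rangle_\mu=\langle F,g\rangle_n=g_j(x)\qquad\text{for all }g\in\mathcal G .$$
Then $\hat m_j(x)=\ell^\top Y$ with $\ell_i=F(X_i)/n$. Put $\gamma=\sqrt{Kp/n}\,\log n$. By A.3, $\gamma=o(\sqrt K)$.

**Lemma A.2.** *With high probability, for all components and knots:*

*(i) $\|F\|\asymp\|f\|\asymp\sqrt K$, $\ \|f\|_1+\|\tilde f\|\le C$ and $\|F-f\|\le C\gamma/\sqrt{\log n}$;*

*(ii) $\max_i|\tilde F(X_i)|\le C(\log n+\gamma\sqrt K)$ and $\max_i|F(X_i)|\le CK$.*

*Moreover, (iii) for every $i$ and $j$, some knot has $|F(X_i)|\ge cK$.*

**Proof.** The orders of $\|f\|$ and $\|F\|$ follow from the norm of the functional. The bound on $F-f$ follows from (A.4) and
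$$\langle F-f,g\rangle_\mu=\langle F,g\rangle_\mu-\langle F,g\rangle_n.$$

Let $\mathcal P_l$ be the $L_2(\mu)$ projection onto splines in $x_l$. The Gram matrix of the hat functions is tridiagonal with eigenvalues of order $1/K$. By [6], the $(k,k')$ entry of its inverse is at most $CKe^{-c|k-k'|}$ in absolute value. Thus $\|\mathcal P_lh\|_\infty\le C\|E(h\mid x_l)\|_\infty$. If $h$ does not depend on $x_l$, A.2 then gives
$$\|\mathcal P_lh\|_\infty\le C\|h\|_1. \tag{A.5}$$

Take $g=f-\mathcal P_jf=\tilde f-\mathcal P_j\tilde f$. Then
$$\|\tilde f\|^2\le\|g\|^2\le C\langle f,g\rangle_\mu=Cg_j(x)\le C\|\mathcal P_j\tilde f\|_\infty\le C\|\tilde f\|,$$
so $\|\tilde f\|+\|g\|\le C$. Also,
$$E_\mu|\mathcal P_jf|=\langle f,\mathcal P_j\operatorname{sgn}(\mathcal P_jf)\rangle_\mu\le2\|\mathcal P_j\operatorname{sgn}(\mathcal P_jf)\|_\infty\le C.$$
This proves (i).

For a component $l\ne j$ we have $\mathcal P_lf=0$. Hence $f_l=-\mathcal P_l(f-f_l)$, and $\|f_l\|_\infty\le C$ by (A.5). Under Lebesgue measure the components are independent and centered, and by A.2 tail bounds transfer to $\mu$. Bernstein's inequality gives $|\tilde f(X_i)|\le C\log n$.

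Define $F^{(i)}$ like $F$, with the $i$th term omitted from $\langle\cdot,\cdot\rangle_n$. The function $h=F^{(i)}-f$ is independent of $X_i$, and
$$\sum_l\|h_l\|_\infty^2\le CK\|h\|^2\le CK\gamma^2/\log n.$$
Hoeffding's inequality gives $|\tilde h(X_i)|\le C\gamma\sqrt K$, and so $|F^{(i)}(X_i)|\le CK$. Next,
$$\langle F-F^{(i)},g\rangle_n=-F^{(i)}(X_i)g(X_i)/n\qquad\text{for all }g\in\mathcal G,$$
so $\|F-F^{(i)}\|\le CK\sqrt p/n$. Therefore $\|\tilde F-\tilde F^{(i)}\|_\infty\le CKp/n\le C\gamma\sqrt K$. Together with $\|\bar F\|_\infty\le CK$, this proves (ii).

For (iii), let $F$ represent $g\mapsto g_j(X_{ij})$. It is a convex combination of the representers at two knots. We have $F_j(X_{ij})=\|F\|_n^2\ge cK$, $|F_0|\le C\sqrt K$ and $|\tilde F(X_i)|=o(K)$. Hence $F(X_i)\ge cK$, and the same holds at one of the two knots. ∎

**Lemma A.3.** *If $\gamma\to0$, then with high probability $\delta^2\le CKp/n$ and, for all components, knots and $g\in\mathcal G$,*
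$$\|Fg\|_n\le C\sqrt K(\|g_j\|_\infty+\|g\|). \tag{A.6}$$

**Proof.** Let $\mathcal W$ be the tensor product of the piecewise quadratics in $x_j$ with the additive splines in the other variables, constants included. Taking products of orthonormal bases shows that $\|w\|_\infty^2\le CKp\|w\|^2$ on $\mathcal W$. By (A.4), $\|w\|_n\asymp\|w\|$ on $\mathcal W$. Write
$$Fg=w+\tilde F\tilde g,\qquad w=\bar F\bar g+\bar F\tilde g+\bar g\tilde F\in\mathcal W .$$
Since $\tilde F$ and $\tilde g$ are centered and do not depend on $x_j$,
$$\int w=\langle\bar F,\bar g\rangle,\qquad\langle w,\bar F\tilde g\rangle=\|\bar F\|^2\|\tilde g\|^2+\langle\bar F,\bar g\rangle\langle\tilde F,\tilde g\rangle .$$
Therefore $\|\bar F\|^2\|\tilde g\|\le(\|\bar F\|+\|\tilde F\|)\|w\|$. Lemma A.2(i) gives $\|\tilde F\|\le C$ and $\|\bar F\|\asymp\sqrt K$, so
$$\sqrt K\|\tilde g\|\le C\|w\|.$$

By Lemma A.2(ii), $\max_i|\tilde F(X_i)|=o(\sqrt K)$. Thus, uniformly in $g$,
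$$\|\tilde F\tilde g\|_n\le o(1)\|w\|,\qquad\max_i|(\tilde F\tilde g)(X_i)|\le C\sqrt p\,\|w\|.$$
It follows that $\|Fg\|_n\ge c\|w\|$ and $\max_i(Fg)^2(X_i)\le CKp\|w\|^2$. This is the bound on $\delta^2$. Finally, (A.6) follows from $Fg=F\bar g+\bar F\tilde g+\tilde F\tilde g$, where the middle term belongs to $\mathcal W$. ∎

### A.4. Proof of Theorem 3.3

*Part (a).* Fix a design for which both lemmas hold. Then $\Delta\le CKp\log n/n\to0$, and (5) follows from (4).

For (6), condition on $v=|\varepsilon|$; the case $v=0$ is trivial. Let $g\in\mathcal G$ be the fit to $\varepsilon$, so that $u_i=g(X_i)$. Under $P^*$, $T^*$ has the law of $N(Z\varepsilon-Zu)$, and $T^\#$ has the law of $N(Z\varepsilon)$. By (A.6) and Hoeffding's inequality, $P^*\{N(Zu)>D\}\le1/n$ for
$$D=C\sqrt{K\log n/n}\,\{N(\varepsilon)+\|g\|\}.$$
Consequently,
$$t_{\alpha+1/n}-D\le q_\alpha\le t_{\alpha-1/n}+D. \tag{A.7}$$

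Put $\nu=\max_k\|\ell_kv\|_2$. Lemma A.2(iii), summed over the knots of one component, and Lemma A.2(ii) give
$$c\sqrt K\|v\|_2/n\le\nu\le CK\|v\|_2/n. \tag{A.8}$$
Further, $N(\varepsilon)=O_p(\nu\sqrt{\log n})$ and $E\|g\|_n^2=n^{-1}\sum_i\Pi_{ii}v_i^2\le Cp\|v\|_2^2/n^2$. So, uniformly in $v$,
$$D=O_p\Big\{\sqrt{K\log n/n}\,\big(\nu\sqrt{\log n}+\sqrt p\,\|v\|_2/n\big)\Big\}=o_p(\nu). \tag{A.9}$$

A linear combination $U$ of independent signs with variance $\nu^2$ satisfies $E|U|\ge\nu/\sqrt2$, see [18]. The Paley–Zygmund inequality gives $P(|U|>h\nu/\sqrt2)\ge(1-h)^2/2$ for $0<h<1$. As $\alpha<1/2$, it follows that $t_{\alpha+1/n}\ge c\nu$ for large $n$. Now (A.7) and (A.9) imply (6).

*Part (b).* As in [17], we put all the noise on one observation. Let $\varepsilon_1=\pm1$, and let the other errors vanish. By Lemma A.2(iii),
$$T=\max_k|\ell_{k1}|\ge cK/n .$$
The absolute residuals are $1-\Pi_{11}$ and $|\Pi_{i1}|$, $i\ge2$.

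For $i\ge2$, let $G^{(i)}\in\mathcal G$ represent evaluation at $X_1$ in the empirical inner product with the $i$th term omitted. It is independent of $X_i$. By the Sherman–Morrison formula,
$$\Pi_{i1}=(1-\Pi_{ii})G^{(i)}(X_i)/n .$$
We have $\|G^{(i)}\|^2\le Cp$. At a knot $x$ of component $j$, the value $G_j^{(i)}(x)$ equals $F^{(i)}(X_1)$. This is $O(K)$ by Lemma A.2(ii), applied to the remaining $n-1$ observations.

The present assumptions imply $p\ge K^2\log^2n$ for large $n$. Bernstein's inequality therefore gives, with high probability,
$$\max_{i\ge2}|\Pi_{i1}|\le C(\sqrt{p\log n}+K\log n)/n\le C\sqrt{p\log n}/n .$$
Since $\|\ell_k\|_2\le C\sqrt{K/n}$, Hoeffding's inequality shows that, with $P^*$-probability at least $1-1/n$,
$$T^*\le(1-\Pi_{11})T+C\sqrt{Kp}\,n^{-3/2}\log n .$$
Here $\Pi_{11}T\ge cKp/n^2$. This dominates the last term, because $Kp/(n\log^2n)\to\infty$. Hence $q_\alpha<T$ with probability tending to one. ∎

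### A.5. Proof of Theorem 3.4

Let $T^0=N(\varepsilon)$. Let $q^0_\alpha$ and $t_\alpha$ be the bootstrap and ideal quantiles obtained when the regression function is zero. In part (a), set $a=2$. The lower bound in A.4 then follows from $E\min(\varepsilon_i^2,1)\ge c$.

*Step 1: anti-concentration.* The use of edge boundaries of polytopes for this purpose is due to [16], and was brought to the sign bootstrap in [4]. We apply it to blocks of observations.

Split the indices into $B=\lceil\log^2n\rceil$ blocks of nearly equal size. Inequality (A.4) holds for $\mathcal G$ on each block, with the block size in place of $n$. Combine it with Lemma A.2(i) and with Bernstein's inequality for $|f|$. With high probability, for all blocks and knots, the block average of $F(X_i)^2$ is at least $cK$, and that of $|F(X_i)|$ is at most $C$. Since $|F(X_i)|\le CK$, each block contains at least $cn/(KB)$ indices with $|\ell_{ki}|\ge cK/n$, for each $k$. Also, $\sum_i|\ell_{ki}|\le C$. Fix a design with these properties and those of Lemmas A.2 and A.3.

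Let $\xi_{bk}$ be the sum of $\ell_{ki}\varepsilon_i$ over block $b$. For independent symmetric $\zeta_i$, Esseen's inequality [8] states that
$$P\Big(\Big|\sum_i\zeta_i\Big|\le s\Big)\le C\Big\{\sum_iE\min(\zeta_i^2/s^2,1)\Big\}^{-1/2}.$$
Hence $P(|\xi_{bk}|\ge s)\ge1/2$ for all $b,k$, where, with a sufficiently small $c$,
$$s=c\,\frac Kn\Big(\frac n{KB}\Big)^{1/a}.$$
Note that $b_n=o(s)$. We claim that, for every threshold $t$ depending only on $|\varepsilon|$,
$$P(t-2s<T^0\le t)\le C\sqrt{\log(2M)/B}+2Me^{-B/32}=o(1). \tag{A.10}$$

Multiply the errors in block $b$ by an independent uniform sign $z_b$. This changes neither their law nor $t$. Given $\varepsilon$, the set
$$\mathcal D=\Big\{z:\max_k\Big|\sum_bz_b\xi_{bk}\Big|\le t\Big\}$$
is an intersection of $2M$ halfspaces in $\{-1,1\}^B$. For such a set, Kane's theorem [11] bounds the expected number of single sign changes that lead from $z\in\mathcal D$ to its complement by $C\sqrt{B\log(2M)}$.

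By Hoeffding's inequality, outside an event of probability $2Me^{-B/32}$, each of the $2M$ sums $\pm\sum_bz_b\xi_{bk}$ has at least $B/8$ terms that are at most $-s$. If the largest sum lies in $(t-2s,t]$, changing the sign of any one of these terms leaves $\mathcal D$. Markov's inequality proves (A.10).

*Step 2: approximation error.* Write $m=g+r$, where $g\in\mathcal G$, $g_0=m_0$ and $\sum_j\|r_j\|_\infty=b_n$. Identify $r$ with its vector of values at the design points. Since $\sum_i|\ell_{ki}|\le C$,
$$|T-T^0|\le Cb_n .$$
The residuals change by $(I-\Pi)r$. By Hoeffding's inequality, with $P^*$-probability at least $1-1/n$,
$$N\big(Z\{(I-\Pi)r\}\big)\le C\sqrt{\log n}\,(K/n)\sqrt n\,b_n\le b_n$$
for large $n$. Thus
$$q^0_{\alpha+1/n}-b_n\le q_\alpha\le q^0_{\alpha-1/n}+b_n. \tag{A.11}$$

*Step 3: part (a).* Fix $\beta\in(2\alpha,1)$. By (A.1), $q^0_{\alpha+1/n}\ge t_\beta$ with probability tending to one. Then (A.10) and (A.11) give
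$$P(T>q_\alpha)\le P(T^0>t_\beta-Cb_n)+o(1)\le\beta+o(1).$$
Let $\beta\downarrow2\alpha$.

*Step 4: part (b).* By A.4,
$$P(\|\varepsilon\|_2\ge t)\le\sum_iE\min(\varepsilon_i^2/t^2,1)\le Cnt^{-a},$$
so $\|\varepsilon\|_2=O_p(n^{1/a})$. From (A.8) and (A.9),
$$D/s=O_p\big\{\sqrt{(K+d)/n}\,(KB)^{1/a}\log n\big\}=o_p(1).$$
Apply (A.7) to $q^0$ and use (A.11). With probability tending to one,
$$t_{\alpha+2/n}-s\le q_\alpha\le t_{\alpha-2/n}+s,\qquad|T-T^0|\le s .$$
For every $\beta\in(0,1)$ we have $P(T^0>t_\beta)\le\beta\le P(T^0\ge t_\beta)$. By (A.10), moving either threshold by $2s$ changes these probabilities by $o(1)$. Hence $P(T>q_\alpha)\to\alpha$. ∎
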